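\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\can}{\mathrm{can}}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\title{A composition theorem for junta complexity\\ with a vanishing gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much error is incurred when a junta approximator for $g\circ f$ is built one block at a time. The composition theorem of Blanc, Koch, Strassle, and Tan extracts one bit from each copy of $f$. It achieves four times the optimal error and, for balanced $f$, the fourth power of the optimal advantage.

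We prove that extracting one of $m$ symbols from each copy achieves $1+O(1/m^2)$ times the optimal error, and the optimal advantage raised to the power $1+O(1/m)$. This holds for all $f$, $g$, and base distributions, with constants that do not depend on the number of copies. The rate $1/m^2$ is best possible. For $m=2$ we improve both the factor and the exponent from $4$ to $2$.

We also show that the exponent $2$ is optimal when $m=2$, and that the exponent $4$ is optimal for the canonical approximators of the earlier theorem.
\end{abstract}

\section{Introduction}

A large prediction task is often assembled from many independent small ones. The natural way to solve it is modular: look at a few features of each small task, summarize them, and combine the summaries. One would like to know how much this loses against a predictor that uses the same number of features in an arbitrary way.

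Junta complexity gives a clean form of this question. Let $f:\bits^n\to\bits$ and $g:\bits^k\to\bits$, and let $\mcD$ be a distribution on $\bits^n$. The target is
\[(g\circ f)(x)=g(f(x^{(1)}),\dots,f(x^{(k)})),\qquad x\sim\mcD^k,\]
and the predictor must be an $R$-junta, a function of at most $R$ variables. Blanc, Koch, Strassle, and Tan~\cite{BKST23} showed that the best predictor need not be modular. Their main theorem shows that it is within a fixed polynomial of a modular one, and that both are controlled by the noise stability of $g$.

\paragraph{This work.} We find the best possible polynomial for one-bit summaries. We then show that summaries of constant length make the gap as small as desired, however large $k$ is and however sensitive $g$ is to its inputs.

\section{Our results and techniques}

\subsection{First main result: A composition theorem with a vanishing gap}

The \emph{advantage} of an approximator is its correlation with $g\circ f$ under $\mcD^k$. Its \emph{error} is $(1-\text{advantage})/2$.

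\begin{definition}[$m$-ary composed form]
An $R$-junta is of \emph{$m$-ary composed form} if it can be written as $h(q_1(x^{(1)}),\dots,q_k(x^{(k)}))$, where $h:[m]^k\to\bits$, each $q_i:\bits^n\to[m]$ depends only on a set $S_i$ of variables, and $\sum_i|S_i|\le R$.
\end{definition}

\paragraph{Notation.} With $f,g,\mcD,R$ fixed, $\Adv_\opt$ and $\err_\opt$ denote the best advantage and error of an $R$-junta. We write $\Adv_m$ and $\err_m$ for the best among $m$-ary composed forms.

\subsubsection{Context and motivation: The quartic gap}

The composed forms of~\cite{BKST23} are the case $m=2$. Such a form is \emph{canonical} if each $q_i$ is a best $r_i$-junta approximator $\tilde f_{r_i}$ of $f$, where $\sum_i r_i=R$, and $h$ is the best way to combine them. Let $\Adv_\can$ be the best canonical advantage. For balanced $f$, Theorem~1 of~\cite{BKST23} states that
\begin{equation}\label{eq:old}
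s_0^2\le\Adv_\can\le\Adv_\opt\le\sqrt{s_0},
\end{equation}
where $s_0$ is the largest noise stability $\Stab_{0,\rho}(g)$ over vectors of the form $\rho_i=\E[f\tilde f_{r_i}]$. Hence $\Adv_\can\ge\Adv_\opt^4$. For $f$ of any bias, they show that the best canonical error is at most $4\,\err_\opt$.

These bounds leave a lot of room. If the best junta has error $1/4$, they promise only error $15/32$ for a composed form. The obvious remedy is to let each block report a rounded version of the conditional probability that $f=1$. But a block-by-block analysis of the rounding loses a factor of $k$. An analysis of the mean squared rounding error avoids that factor, but gives a loss of order $1/m$, which turns out to be the wrong rate.

\subsubsection{Our composition theorem}

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}[Part I: Composed forms approach the optimum]\label{thm:main}
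There is an absolute constant $C$ such that for all $f,g,\mcD,R$ and all $m\ge2$,
\[
\err_m\le\Big(1+\frac{C}{m^2}\Big)\err_\opt
\qquad\text{and}\qquad
\Adv_m\ge\Adv_\opt^{\,1+C/m}.
\]
\end{theorem}
\end{tcolorbox}

The first bound is informative even when $g\circ f$ is very easy, and the second even when it is very hard. In terms of junta complexity: if $R$ variables suffice for error $\eps$, then $R$ variables and $\frac12\log_2(1/\delta)+O(1)$ bits per block suffice for error $(1+\delta)\eps$.

For $m=2$ we have an explicit description in terms of noise stability.

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\textbf{Theorem 1} (Part II: One bit per block)\textbf{.} {\itshape
Let $\mu=\E_\mcD[f]\in(-1,1)$. Let $s$ be the maximum of $\Stab_{\mu,\rho}(g)$ over the vectors
\[
\rho_i=\frac{\Var(\E[f\mid x_{S_i}])}{1-\mu^2},\qquad \sum_i|S_i|\le R.
\]
Then $s\le\Adv_2\le\Adv_\opt\le\sqrt s$, and the lower bound is achieved with $h=g$. In particular, $\Adv_2\ge\Adv_\opt^2$ and $\err_2\le2\,\err_\opt(1-\err_\opt)$.}
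\end{tcolorbox}

When $\mu=0$, the variable $\nu=\E[f\mid x_{S_i}]$ satisfies $(\E|\nu|)^2\le\rho_i\le\E|\nu|$. Monotonicity of noise stability and Jensen's inequality then give $s_0^2\le s\le s_0$, so the interval $[s,\sqrt s]$ lies inside the one in~\eqref{eq:old}. Part~II has a short proof, and its upper bound is an intermediate step in~\cite{BKST23}. Most of our work goes into Part~I.

\paragraph{Techniques.} The optimal advantage is $\E|G(p)|$, where $G$ is the multilinear extension of $g$ and $p_i$ is the posterior probability that $f=1$ in block $i$. Summarizing the block replaces $p_i$ by a less informative posterior $p_i'$.

In general $p_i'$ cannot be closer than about $1/m$ to $p_i$ in $L^2$. For the error bound we therefore compare it with a third variable $\hat p_i$ that is \emph{more} informative than $p_i$. A fixed-point argument produces a grid on which $p_i'$ and $\hat p_i$ are within $O(1/m^2)$ of each other, and this estimate tensorizes with no loss in $k$.

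For the advantage bound we embed $p_i$ in an analytic family $p_i(z)$. On the real axis, the family is less informative than $p_i'$. On a strip of constant width, its variance is at most that of the hidden bit. It passes through $p_i$ at height $O(1/m)$. The three-lines theorem converts that height into the exponent.

\subsection{Second main result: The limits of composed forms}

\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item For every $m\ge2$ there are $\mcD$, $R$, and a balanced $f$ such that, for $g=\mathrm{And}_2$, we have $\err_m\ge\err_\opt+\Omega(1/m^2)$.
\item For every $\gamma\in(0,1)$ there are $g$, $\mcD$, $R$, and a balanced $f$ such that
\[\Adv_\opt=\Theta(\gamma),\qquad\Adv_2=\Theta(\gamma^2),\qquad\Adv_\can=\Theta(\gamma^4).\]
\end{enumerate}
\end{theorem}
\end{tcolorbox}

By the first item, the worst-case ratio $\err_m/\err_\opt$ is $1+\Theta(1/m^2)$. The second shows that both of our changes to the approximator are necessary. An exponent below $4$ requires inner functions other than the best approximators of $f$, and an exponent below $2$ requires more than two symbols. The proofs are in Appendix~\ref{app}.

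\section{Other related work}

\paragraph{Quadratic proxies for advantage.} O'Donnell~\cite{OD02} placed the expected bias of a function between its noise stability and the square root of that stability. Blanc, Hayderi, Koch, and Tan~\cite{BHKT24} use a similar comparison to relate ``soft'' juntas to ordinary ones, up to constant factors. Such arguments replace $|t|$ by $t^2$, which is the loss that Part~I has to avoid. The device behind Part~II, predicting with a sample from the posterior, underlies the nearest-neighbor bound of Cover and Hart~\cite{CH67}.

\paragraph{Quantization.} The rate $1/m^2$ is known in other settings. Kartowsky and Tal~\cite{KT17} prove it for the mutual information lost by quantizing one binary-input channel. Blumrosen and Feldman~\cite{BF06} prove an additive loss of this order for multilinear objectives in mechanism design. Our bound is multiplicative, and is uniform over all combining functions of all arities. Bracketing a channel between a degraded and an upgraded one is an idea of Tal and Vardy~\cite{TV13}. Unbiased rounding to a grid is studied as dual quantization by Pag\`es and Wilbertz~\cite{PW12}.

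\paragraph{Complex analysis on the cube.} Complex noise parameters and the three-lines theorem have been used to prove dimension-free inequalities for low-degree functions~\cite{EI20,DDF24}. Here there is no degree bound, and the analytic family is designed together with the quantizer.

\section{Discussion and future work}

We do not determine the rate at which the advantage exponent tends to $1$. Since $A^{1+\delta}\ge A-\delta$ for $A\in[0,1]$, our results place the best exponent between $1+\Omega(1/m^2)$ and $1+O(1/m)$. We also do not know the best error ratio for $m=2$. Finally, our counterexamples use nonuniform distributions, and it would be interesting to have versions of them for the uniform distribution.

\section{Preliminaries}

We write $t_+=\max(t,0)$, and $v^S=\prod_{i\in S}v_i$ for a vector $v$. Constants hidden by asymptotic notation are absolute. Let $\bar p=\Pr_\mcD[f=1]=(1+\mu)/2$ and $\sigma^2=\bar p(1-\bar p)$. We assume $\sigma>0$, since otherwise $g\circ f$ is almost surely constant.

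\subsection{Fourier analysis}

For $t\in[0,1]^k$, let $G(t)$ be the mean of $g$ on independent bits, the $i$th of which is $+1$ with probability $t_i$. This is a multilinear polynomial, which we also evaluate on $\mathbb C^k$:
\[G(t)=\sum_{S\subseteq[k]}\hat g(S)\prod_{i\in S}\frac{t_i-\bar p}{\sigma}.\]
The $\hat g(S)$ are the $\mu$-biased Fourier coefficients of $g$, and $\sum_S\hat g(S)^2=1$. The multivariate noise stability of $g$ is $\Stab_{\mu,\rho}(g)=\sum_S\hat g(S)^2\rho^S$.

\begin{fact}\label{fact:cov}
Let $(A_i,B_i)$, $i\in[k]$, be independent pairs of square-integrable complex random variables, all of mean $\bar p$. Put $c_i=\E[(A_i-\bar p)\overline{(B_i-\bar p)}]/\sigma^2$. Then $\E[G(A)\overline{G(B)}]=\sum_S\hat g(S)^2c^S$.
\end{fact}
\begin{proof}
Expand both factors. A term indexed by two different sets has an independent factor of mean zero.
\end{proof}

\subsection{Posteriors and messages}

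Given $S_1,\dots,S_k$, define $p_i=\Pr[f(x^{(i)})=1\mid x^{(i)}_{S_i}]$. These variables are independent and finitely supported, with mean $\bar p$. With $\rho_i$ as in Part~II,
\[\Var(p_i)=\rho_i\sigma^2,\qquad \E[p_i(1-p_i)]=(1-\rho_i)\sigma^2.\]
A \emph{message} $Q_i$ is a randomized function of $p_i$, using fresh randomness for each block. Its \emph{posterior} is $p_i'=\E[p_i\mid Q_i]=\Pr[f(x^{(i)})=1\mid Q_i]$.

\begin{fact}\label{fact:adv}
The best junta on the variables $S_1,\dots,S_k$ has advantage $\E|G(p)|$. The best function of $Q_1,\dots,Q_k$ has advantage $\E|G(p')|$. If $\sum_i|S_i|\le R$ and each message takes at most $m$ values, then $\Adv_m\ge\E|G(p')|$.
\end{fact}
\begin{proof}
The blocks remain independent under either conditioning. The conditional mean of $g\circ f$ is therefore $G(p)$ or $G(p')$ respectively, and its sign is the best prediction. For the last claim, fix the randomness of the messages to a value that does at least as well as the average.
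\end{proof}

\section{A composition theorem for juntas with a vanishing gap}

Part~I is a consequence of the following statement.

\begin{theorem}\label{thm:formal}
Fix $S_1,\dots,S_k$, and let $N\ge256$ be a power of two. Each of the following is achieved by messages that take $O(N)$ values and do not depend on $g$.
\begin{enumerate}
\item \textbf{Upper bound on error:} $(1-16/N^2)\,(1-\E|G(p')|)\le1-\E|G(p)|$.
\item \textbf{Lower bound on advantage:} $(\E|G(p')|)^{1-128/N}\ge\E|G(p)|$.
\end{enumerate}
\end{theorem}

We prove the two items in Sections~\ref{sec:err} and~\ref{sec:adv}, and complete the proof of Theorem~\ref{thm:main} in Section~\ref{sec:finish}.

\subsection{Proof of the upper bound on error}\label{sec:err}

\subsubsection{A rounding that is nearly unbiased in both directions}

We use the KKM theorem~\cite{KKM29}: if $C_1,\dots,C_N$ are closed subsets of the probability simplex in $\mathbb R^N$, and each point $w$ of the simplex lies in some $C_j$ with $w_j>0$, then $\bigcap_jC_j\ne\emptyset$.

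\begin{lemma}\label{lem:grid}
Let $p$ be finitely supported in a closed interval of length $\ell$, and let $N\ge1$ be an integer. There is a randomized function $\hat p$ of $p$, taking at most $N+1$ values in that interval, such that
\[\E[\hat p\mid p]=p\qquad\text{and}\qquad\E\big(\hat p-\E[p\mid\hat p]\big)^2\le8\ell^2/N^4.\]
\end{lemma}

\begin{proof}
Rescale the interval to $[0,1]$. For $w$ in the simplex, put $t_j=w_1+\dots+w_j$ and
\[\kappa_j=\E[(p-t_{j-1})_+(t_j-p)_+]/w_j\qquad(1\le j\le N),\]
with the convention $0/0=0$. Writing $P_j=\Pr[t_{j-1}<p<t_j]$, we have $0\le\kappa_j\le w_jP_j/4$. In particular $\kappa_j$ is continuous in $w$, including where $w_j=0$.

Let $b_j=\min(j,N+1-j)$. Let $C_j$ be the set of $w$ for which the index $j$ maximizes $\kappa_j/b_j^2$. These sets satisfy the KKM hypothesis, since $w_j=0$ forces $\kappa_j=0$. So there are $w$ and $\theta\ge0$ with $\sqrt{\kappa_j}=\theta b_j$ for all $j$. If $\theta=0$, then $p$ is supported on $\{t_0,\dots,t_N\}$ and we take $\hat p=p$. Otherwise every $w_j$ is positive, and
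\[\theta N^2/2\le\sum_j2\theta b_j\le\sum_j\sqrt{w_jP_j}\le1.\]

Obtain $\hat p$ by rounding $p\in[t_{j-1},t_j]$ to $t_j$ with probability $(p-t_{j-1})/w_j$, and to $t_{j-1}$ otherwise. Set $\kappa_0=\kappa_{N+1}=w_0=w_{N+1}=0$ and $\pi_j=\Pr[\hat p=t_j]$. From the definition of the rounding, for $0\le j\le N$,
\[\E[(p-t_j)\mathbf 1_{\hat p=t_j}]=\kappa_{j+1}-\kappa_j,
\qquad
\pi_j\ge\frac{\kappa_j}{w_j}+\frac{\kappa_{j+1}}{w_{j+1}}.\]
Since $|\sqrt{\kappa_{j+1}}-\sqrt{\kappa_j}|\le\theta$, Cauchy--Schwarz gives
\[(\kappa_{j+1}-\kappa_j)^2\le\theta^2(\sqrt{\kappa_j}+\sqrt{\kappa_{j+1}})^2\le\theta^2\pi_j(w_j+w_{j+1}).\]
Therefore $\E(\hat p-\E[p\mid\hat p])^2=\sum_j(\kappa_{j+1}-\kappa_j)^2/\pi_j\le2\theta^2\le8/N^4$.
\end{proof}

A multiplicative guarantee needs finer rounding near $0$ and $1$.

\begin{lemma}\label{lem:relative}
Let $p$ be finitely supported in $[0,1]$, let $N\ge8$ be a power of two, and put $\delta=4/N^2$ and $V=\E[p(1-p)]$. There are a message with $O(N)$ values and a randomized function $\hat p\in[0,1]$ of $p$ such that
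\[\E[\hat p\mid p]=p,\qquad\E(\hat p-p')^2\le\delta^2V,\qquad\E[\hat p^2-p'^2]\le\delta V.\]
\end{lemma}

\begin{proof}
Cut $[0,\frac12]$ into $[0,N^{-4}]$ and the pieces $(\ell,2\ell]$ for $\ell=\frac14,\frac18,\dots,N^{-4}$. Cut $(\frac12,1]$ symmetrically. The message names the piece containing $p$, so it suffices to prove the inequalities conditionally on each piece. On each piece $\hat p$ and $p'$ have the same mean. The inequalities are thus invariant under reflection about $\frac12$, and we may assume $p\le\frac12$. Then $p\le2p(1-p)$.

On $(\ell,2\ell]$, apply Lemma~\ref{lem:grid} with parameter $\lceil N\ell^{1/4}\rceil$ and include $\hat p$ in the message. Conditionally on this piece $\ell\le2V$, so $\E(\hat p-p')^2\le8\ell/N^4\le\delta^2V$. Also
\[\E[\hat p^2-p'^2]=\E[(\hat p-p')(\hat p+p'-3\ell)]\le\ell\sqrt{8\ell}/N^2\le\delta V.\]
On $[0,N^{-4}]$, send nothing further and take $\hat p=p$. Both left-hand sides equal the conditional variance of $p$, which is at most $N^{-4}\E p\le\delta^2V$.

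The number of message values is at most $2+2\sum_\ell3N\ell^{1/4}=O(N)$.
\end{proof}

\subsubsection{From one block to $k$ blocks}

Apply Lemma~\ref{lem:relative} independently in each block. Write $\hat M=G(\hat p)$ and $M'=G(p')$.

\begin{lemma}\label{lem:tensor}
We have $\E[\hat M^2-M'^2]\le2\delta\,\E[1-M'^2]$ and $\E(\hat M-M')^2\le2\delta^2\,\E[1-M'^2]$.
\end{lemma}

\begin{proof}
Let $\hat\rho_i$, $\rho_i'$, and $c_i$ be the variance of $\hat p_i$, the variance of $p_i'$, and their covariance, each divided by $\sigma^2$. Then $\rho_i'\le\rho_i\le\hat\rho_i$. Put $a_i=(\hat\rho_i+\rho_i')/2$ and $e_i=(\hat\rho_i-\rho_i')/2$, so that $|c_i|\le a_i$. Lemma~\ref{lem:relative} says that $2e_i\le\delta(1-\rho_i)$ and $2(a_i-c_i)\le\delta^2(1-\rho_i)$. As $a_i\le\rho_i+e_i$, we have $1-\rho_i\le2(1-a_i)$. Hence
\[0\le e_i\le\delta(1-a_i),\qquad0\le a_i-c_i\le\delta^2(1-a_i).\]
Fix $S$. For $T\subseteq S$ let $W_T=(1-a)^Ta^{S\setminus T}$, and note that $\sum_{T\neq\emptyset}W_T=1-a^S\le1-\rho'^S$. Expanding $(a\pm e)^S$,
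\[\hat\rho^S-\rho'^S=2\sum_{|T|\text{ odd}}e^Ta^{S\setminus T}\le2\delta(1-\rho'^S).\]
Telescoping gives $a^S-c^S\le\sum_{i\in S}(a_i-c_i)a^{S\setminus\{i\}}\le\delta^2\sum_{|T|=1}W_T$. Therefore
\[\hat\rho^S+\rho'^S-2c^S=2(a^S-c^S)+2\sum_{|T|\ge2\text{ even}}e^Ta^{S\setminus T}\le2\delta^2(1-\rho'^S).\]
Multiply the last two displays by $\hat g(S)^2$, sum over $S$, and apply Fact~\ref{fact:cov}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}, item 1]
Let $U=1-|M'|$, $\hat U=1-|\hat M|$, and $u=\E U$. Then $\E[1-M'^2]\le2u$ and $\E U^2\le u$. The identity $2(1-|t|)=(1-t^2)+(1-|t|)^2$ and Lemma~\ref{lem:tensor} give
\begin{align*}
2(u-\E\hat U)&=\E[\hat M^2-M'^2]+\E[U^2-\hat U^2]\\
&\le4\delta u+2\,\E[U(U-\hat U)]\\
&\le4\delta u+2\sqrt u\,\sqrt{4\delta^2u}=8\delta u,
\end{align*}
where the last inequality uses $|U-\hat U|\le|\hat M-M'|$. By multilinearity $\E[\hat M\mid p]=G(p)$, so $\E\hat U\le1-\E|G(p)|$. Thus $(1-4\delta)u\le1-\E|G(p)|$.
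\end{proof}

\subsection{Proof of the lower bound on advantage}\label{sec:adv}

\subsubsection{Choosing the cut points}

We want a message that is more informative than a slightly shrunken copy of $p$. We can afford to shrink more at values that are rare or close to the mean. The next lemma shows that $O(N)$ cut points then suffice on each side of the mean.

\begin{lemma}\label{lem:cuts}
Let $0<H\le1$, let $N\ge1$ be an integer, and let $a:(0,H]\to(0,1]$ be a nonincreasing left-continuous step function. Put
\[u(t)=\int_0^t\frac{ds}{a(s)},\qquad
\omega(t)=\max\Big(1,\ln\frac1t,\ln\frac1{a(t)}\Big),\qquad
\varphi(t)=\sech^2\frac{\omega(t)}N.\]
There is a set $\mcT\subseteq[0,H]$ of $O(N)$ points, containing $0$ and $H$, such that for every $\zeta\ge0$,
\[\int_0^H\Big(\varphi(s)-\frac\zeta{a(s)}\Big)_+ds\le\max_{t\in\mcT}\,\big(t-\zeta u(t)\big).\]
\end{lemma}

\begin{proof}
Let $\alpha(t)=\ln(1/t)$, which is decreasing, and $\beta(t)=\ln(1/a(t))$, which is nondecreasing. Let $L=\inf\omega\ge1$. By monotonicity, $\omega$ is everywhere at least $\min(\alpha(t),\beta(t))$, for any fixed $t$. Hence
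\begin{equation}\label{eq:cross}
\min(\alpha(t),\beta(t))\le L\qquad\text{for all }t.
\end{equation}

\emph{The cuts.} Let $M=6N$ and $\Gamma=\{jL/M:0\le j\le M\}\cup\{L(M/j)^2:1\le j\le M\}$. Below $L$, the gaps of $\Gamma$ have length $L/M$. A bounded gap above $L$ has left endpoint $\xi=LM^2/(j+1)^2$ for some $j\ge1$, and length at most $6LM^2/(j+1)^3=\xi^{3/2}/(N\sqrt L)$. On the unbounded gap, $\xi^{3/2}/(N\sqrt L)\ge1$.

Put $0$ and $H$ in $\mcT$. For each $\xi\in\Gamma$, add $e^{-\xi}$ and $\max\{t:\beta(t)\le\xi\}$, whenever they exist in $(0,H]$.

If $L<N$ we add further points. Define
\[\bar\beta=\min(N,\max(L,\beta)),\qquad K(t)=\int_0^t\bar\beta^2,\qquad\bar K(t)=K(t)/t.\]
Then $\bar K$ is nondecreasing and $L^2\le\bar K\le\bar\beta^2$. Consequently
\[\int_{e^{-L}}^H\frac{\bar\beta^{3/2}}{\sqrt L\,K}\,dt
\le\frac1{\sqrt L}\int_{e^{-L}}^H\Big(\frac{\bar K'}{\bar K}+\frac1t\Big)\bar K^{-1/4}\,dt
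\le\frac4L+1\le5.\]
(Here $e^{-L}\le H$ because $L\ge\alpha(H)$.) Add at most $10N$ points that split this integral into parts of size at most $1/(2N)$. In all, $|\mcT|=O(N)$.

\emph{Loss and slack.} Let $t_1<t_2$ be consecutive points of $\mcT$, and let $\Delta_\alpha,\Delta_\beta$ be the oscillations of $\alpha,\beta$ on the cell $(t_1,t_2]$. On this cell each of $\alpha,\beta$ stays in the closure of one gap of $\Gamma$. So for every $s$ in the cell,
\begin{equation}\label{eq:osc}
1-e^{-\Delta_\alpha}\le\frac{\max(L,\alpha(s))^{3/2}}{N\sqrt L},\qquad
1-e^{-\Delta_\beta}\le\frac{\max(L,\beta(s))^{3/2}}{N\sqrt L}.
\end{equation}
Moreover, the cell is of one of two kinds. Either $\beta\le L$ throughout, and then $\Delta_\beta\le L/M$. Or $\beta>L$ throughout, and then by~\eqref{eq:cross} we have $\alpha\le L$ and $\Delta_\alpha\le L/M$.

For $t$ in the cell, define the chord
\[\chi(t)=t_1+(t_2-t_1)\frac{u(t)-u(t_1)}{u(t_2)-u(t_1)}.\]
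Since $a$ varies by a factor of at most $e^{\Delta_\beta}$ on the cell, $\chi(t)\ge t_1+(t-t_1)e^{-\Delta_\beta}$. Thus
\begin{equation}\label{eq:loss}
\mathrm{loss}(t):=t-\chi(t)\le(t-t_1)(1-e^{-\Delta_\beta})\le t(1-e^{-\Delta_\alpha})(1-e^{-\Delta_\beta}).
\end{equation}
We claim that
\begin{equation}\label{eq:slack}
\mathrm{loss}(t)\le\mathrm{slack}(t):=\int_0^t\tanh^2\frac{\min(\omega(s),\omega(t))}N\,ds.
\end{equation}
We use the bounds $\tanh^2v\ge\frac12\min(1,v)^2$ for $v\ge0$, and $\tanh^2v\ge1-e^{-v/2}$ for $v\ge1$.
\begin{itemize}
\item[$\circ$] Suppose $L\ge N$. Then $\mathrm{loss}(t)\le t(1-e^{-L/M})\le t\tanh^2(L/N)\le\mathrm{slack}(t)$.
\item[$\circ$] Suppose $L<N$ and $\beta\le L$ on the cell. Let $X=\max(L,\alpha(t))$, so that $\omega\ge X$ on $(0,t]$. By~\eqref{eq:osc} and~\eqref{eq:loss},
\[\mathrm{loss}(t)\le t\min\Big(1,\frac{X^{3/2}}{N\sqrt L}\Big)\frac L{6N}\le\frac t6\min\Big(1,\frac XN\Big)^2\le\mathrm{slack}(t).\]
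\item[$\circ$] Suppose $L<N$ and $\beta>L$ on the cell, which then lies in $[e^{-L},H]$. For $s$ in the cell, $1-e^{-\Delta_\beta}\le\bar\beta(s)^{3/2}/(N\sqrt L)$. This is~\eqref{eq:osc} if $\beta(s)\le N$, and otherwise the right side exceeds $1$. By the choice of the further points,
\[\mathrm{loss}(t)\le\int_{t_1}^t\frac{\bar\beta^{3/2}}{N\sqrt L}\le\frac{K(t)}N\int_{t_1}^t\frac{\bar\beta^{3/2}}{\sqrt L\,K}\le\frac{K(t)}{2N^2}.\]
This is at most $\mathrm{slack}(t)$, because $\min(\omega(s),\omega(t))\ge\bar\beta(s)$ for $s\le t$.
\end{itemize}

\emph{Conclusion.} Fix $\zeta$. If $\varphi\le\zeta/a$ everywhere, the lemma holds because $0\in\mcT$. Otherwise let $t=\sup\{s:\varphi(s)>\zeta/a(s)\}$. By left-continuity, $\varphi(t)\ge\zeta/a(t)\ge\zeta/a(s)$ for all $s\le t$. Using~\eqref{eq:slack},
\begin{align*}
\int_0^H\Big(\varphi-\frac\zeta a\Big)_+
&\le\int_0^t\Big(\max(\varphi(s),\varphi(t))-\frac\zeta{a(s)}\Big)ds\\
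&=t-\mathrm{slack}(t)-\zeta u(t)\le\chi(t)-\zeta u(t).
\end{align*}
The last expression is a convex combination of $t_1-\zeta u(t_1)$ and $t_2-\zeta u(t_2)$, where $(t_1,t_2]$ is the cell containing $t$.
\end{proof}

\subsubsection{An analytic family of posteriors}

Let $\Sigma=\{z\in\mathbb C:0\le\operatorname{Im}z\le1/128\}$.

\begin{lemma}\label{lem:family}
Let $p$ be finitely supported in $[0,1]$ with mean $\bar p$, and let $N\ge256$ be an integer. There are a message with $O(N)$ values and complex random variables $p(z)$, $z\in\Sigma$, each of mean $\bar p$, such that:
\begin{enumerate}
\item[(a)] $p(z)$ is an entire function of $z$ for each outcome, $\E\sup_\Sigma|p(z)|^2<\infty$, and $p(\mathrm i/N)=p$;
\item[(b)] $\E|p(z)-\bar p|^2\le\sigma^2$ for all $z\in\Sigma$;
\item[(c)] $\E|A+Bp(z)|\le\E|A+Bp'|$ for all real $z,A,B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The message first says whether $p\le\frac12$. We work conditionally on each answer, and by the reflection $p\mapsto1-p$ we may assume $p\le\frac12$. Let $c$ be the conditional mean. We construct $p(z)$ with mean $c$ that satisfies (a), (c), and
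\begin{equation}\label{eq:excess}
\E|p(z)-c|^2\le\Var(p)+c/2.
\end{equation}
This suffices. Indeed $c/2\le\E[p(1-p)]$ conditionally, so averaging over the two answers gives $\E|p(z)-\bar p|^2\le\Var(p)+\E[p(1-p)]=\sigma^2$. If $p$ is conditionally constant, take $p(z)=p$.

\emph{Pairing the two sides.} Otherwise we use the classical decomposition of a distribution into two-point distributions with the same mean. Let
\[H=\E(p-c)_+/c=\E(c-p)_+/c\in(0,1].\]
Tile $(0,H]$ by left-open intervals, one for each value $v>c$ of $p$ in decreasing order. The interval of $v$ has length $\Pr[p=v](v-c)/c$, and on it we set $a(t)=v-c$. Tile $(0,H]$ a second time using the values $v<c$ in increasing order. Now the interval of $v$ has length $\Pr[p=v](c-v)/c$, and on it we set $b(t)=(c-v)/c$. Both $a$ and $b$ satisfy the hypotheses of Lemma~\ref{lem:cuts}.

When $p\ne c$, draw $\tau$ uniformly from the interval of $p$. On the event $p>c$, we have $p=c+a(\tau)$ and $\tau$ has density $c/a$. On the event $p<c$, we have $p=c-c\,b(\tau)$ and $\tau$ has density $1/b$. These densities integrate to the probabilities of the two events, so $\int c/a\le1$ and $\int1/b\le1$. Define
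\[\Omega(t)=1+\ln\frac1{t\,a(t)b(t)},\qquad
\varphi_z(t)=\frac{\cos^2(\Omega(t)z)}{\cosh^2(\Omega(t)/N)},\qquad
p(z)=c+(p-c)\varphi_z(\tau),\]
with $p(z)=c$ when $p=c$. This is entire in $z$, and $p(\mathrm i/N)=p$.

\emph{Mean and variance.} Since $a,b,c\le1$, H\"older's inequality with exponents $2,4,4$ gives
\[\int_0^H(a+cb)e^{\Omega/4}\le e^{1/4}\int_0^Ht^{-1/4}b^{-1/4}\big(1+(c/a)^{1/4}\big)\,dt\le2\sqrt2\,e^{1/4}<4.\]
On $\Sigma$ we have $|\varphi_z|^2\le e^{\Omega/32}\le1+\frac18e^{\Omega/4}$, the second step by convexity. Therefore
\[\E\sup_\Sigma|p(z)-c|^2\le c\int_0^H(a+cb)\Big(1+\frac{e^{\Omega/4}}8\Big)\le\Var(p)+\frac c2.\]
This proves (a) and~\eqref{eq:excess}. Also $\E[p(z)-c]=c\int\varphi_z-c\int\varphi_z=0$.

\emph{The message.} Apply Lemma~\ref{lem:cuts} to $a$ and to $b$, obtaining $\mcT_a,u_a$ and $\mcT_b,u_b$. The message reports whether $p$ is above, below, or equal to $c$. In the first two cases it also reports the cell of $\mcT_a$, respectively $\mcT_b$, that contains $\tau$.

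For real $z$ we have $0\le\varphi_z\le\sech^2(\Omega/N)$, and $\Omega\ge\omega$ in both applications of the lemma. So for $\zeta\ge0$,
\begin{align*}
\E(p(z)-c-\zeta)_+&=c\int_0^H(\varphi_z-\zeta/a)_+\le\max_{t\in\mcT_a}c\,(t-\zeta u_a(t))\\
&=\max_{t\in\mcT_a}\E[(p-c-\zeta)\mathbf 1_{p>c,\,\tau\le t}]\le\E(p'-c-\zeta)_+.
\end{align*}
The last step holds because the message determines the event in the indicator. In the same way,
\begin{align*}
\E(c-p(z)-\zeta)_+&=c\int_0^H\Big(\varphi_z-\frac{\zeta}{cb}\Big)_+\le\max_{t\in\mcT_b}\,(ct-\zeta u_b(t))\\
&=\max_{t\in\mcT_b}\E[(c-p-\zeta)\mathbf 1_{p<c,\,\tau\le t}]\le\E(c-p'-\zeta)_+.
\end{align*}
As $p(z)$ and $p'$ both have mean $c$, these inequalities say that $\E|p(z)-v|\le\E|p'-v|$ for every real $v$. This is (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formal}, item 2]
Apply Lemma~\ref{lem:family} independently in each block, and define
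\[\Phi(z)=\E\big[\sign(G(p))\cdot G(p_1(z),\dots,p_k(z))\big].\]
By (a), multilinearity, and independence, the integrand is dominated on $\Sigma$ by an integrable variable. So $\Phi$ is continuous on $\Sigma$ and analytic in its interior, and $\Phi(\mathrm i/N)=\E|G(p)|$.

By (b) and Fact~\ref{fact:cov}, we have $|\Phi(z)|^2\le\E|G(p(z))|^2\le1$ on $\Sigma$. For real $z$, replace $p_i(z)$ by $p_i'$ one coordinate at a time. Since $G$ is affine in each coordinate, (c) gives
\[|\Phi(z)|\le\E|G(p(z))|\le\E|G(p')|.\]
Hadamard's three-lines theorem now yields $|\Phi(\mathrm i/N)|\le(\E|G(p')|)^{1-128/N}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:finish}

\begin{proof}[Proof of Part II]
For any $S_1,\dots,S_k$, Fact~\ref{fact:cov} gives $\E[G(p)^2]=\Stab_{\mu,\rho}(g)$. For the sets of an optimal junta, this implies $\Adv_\opt=\E|G(p)|\le\sqrt s$.

Now take the sets that attain $s$. Let $Q_i$ be $+1$ with probability $p_i$ and $-1$ otherwise. Given the variables in these sets, $g\circ f$ and $g(Q_1,\dots,Q_k)$ are independent, and each has mean $G(p)$. Their correlation is therefore $\E[G(p)^2]=s$. Fixing the randomness gives $\Adv_2\ge s\ge\Adv_\opt^2$. The bound on $\err_2$ is the same inequality written in terms of errors.
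\end{proof}

\begin{proof}[Proof of Part I]
Take the sets of an optimal junta. If $m$ is at least a suitable constant $m_0$, choose a power of two $N=\Theta(m)$, $N\ge256$, for which both constructions in Theorem~\ref{thm:formal} use at most $m$ values. By Fact~\ref{fact:adv}, the best $m$-ary composed form does at least as well as each of them. Hence
\[\err_m\le\frac{\err_\opt}{1-16/N^2}\qquad\text{and}\qquad\Adv_m\ge\Adv_\opt^{\,1+256/N}.\]
For $2\le m<m_0$, both claims follow from Part~II once $C\ge m_0^2$.
\end{proof}

\appendix
\section{Counterexamples to stronger composition theorems}\label{app}

\subsection{Realizing a prescribed posterior}

\begin{lemma}\label{lem:realize}
Let $p_1,\dots,p_k$ be independent, with a common finitely supported law $\lambda$ on $[0,1]\setminus\{\frac12\}$ of mean $\frac12$. For every $g$ and $\eta>0$, there are $\mcD$, $R$, and a balanced $f$ for which the following hold up to an additive $\eta$.
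\begin{enumerate}
\item $\Adv_\opt=\E|G(p)|$.
\item $\Adv_m$ is at most the supremum of $\E|G(p')|$ over messages with $m$ values.
\item $\Adv_\can\le\E|G(p')|$ for the messages $Q_i=\mathbf 1_{p_i>1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu=2p_1-1$. The weights $\Pr[\nu=y]\,|y|/\E|\nu|$ sum to $\frac12$ over the values $y$ of each sign. So for large $d$ we can label each $v\in\bits^d$ with a value $\nu(v)$ of sign $\prod_jv_j$, in such a way that the label frequencies are arbitrarily close to these weights. Draw $v$ with probability proportional to $1/|\nu(v)|$. The law $\lambda'$ of $(1+\nu(v))/2$ is then arbitrarily close to $\lambda$ in total variation.

Let $R=kd$. Given $v$, draw $X\in\bits$ with mean $\nu(v)$, and then a uniform $w\in\bits^{R+1}$ subject to $\prod_jw_j=X$. Let $\mcD$ be the law of $(v,w)$, and let $f(v,w)=\prod_jw_j=X$.

Any $R$ bits of $w$ are independent of $(v,X)$, and $v$ is independent of $X$ given $\nu(v)$. Thus every function of at most $R$ variables of a block is, jointly with $X$, distributed as a randomized function of $\nu(v)$. The budget also suffices to read $v$ in every block. This proves items 1 and 2 exactly, with $\lambda'$ in place of $\lambda$.

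Next, $\Pr[v]\,\nu(v)$ is proportional to $\prod_jv_j$. So $X$ is balanced, and it is independent of any set of at most $R$ variables that omits a bit of $v$. Therefore $\tilde f_r$ is independent of $X$ for $r<d$, and equals $\sign\nu(v)$ almost surely for $d\le r\le R$. This proves item 3 for $\lambda'$.

Passing from $\lambda'$ to $\lambda$ changes the advantage of any fixed strategy by at most $2k\,d_{\mathrm{TV}}(\lambda,\lambda')$, which is at most $\eta$ for large $d$.
\end{proof}

In both examples below we take $\eta$ small enough to be absorbed by the constants.

\subsection{Counterexample to a faster rate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, item 1]
Let $L=2m$ and $t_j=2^{-j/(L+3/2)}$ for $j\in[L]$. Let $\lambda$ be uniform on the $2L$ points $t_j$ and $1-t_j$. For $g=\mathrm{And}_2$ we have $G(t,t')=2tt'-1$. So $G(t_i,t_j)$ is positive exactly when $i+j\le L+1$, and it always has magnitude $\Omega(1/L)$.

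Consider $m$-valued messages and a combining function $h$. By fixing their randomness, we may assume that the messages are deterministic. At least $L-m=m$ indices $i$ have some $i'>i$ with $Q_1(t_i)=Q_1(t_{i'})$. For each such $i$, let $j=L+1-i$. The approximator gives the same answer at $(t_i,t_j)$ and $(t_{i'},t_j)$, where $G$ has opposite signs. So it disagrees with $\sign G$ at one of these points.

Different $i$ give different $j$, so there are at least $m$ points of disagreement. Each has probability $1/(4L^2)$. The excess error is therefore $\Omega(m/L^3)=\Omega(1/m^2)$.
\end{proof}

\subsection{Counterexample to smaller exponents}

We use the Burkholder--Rosenthal inequality~\cite{Bur73}: for martingale differences $D_j$ with respect to a filtration $(\mathcal F_j)$,
\[\E\Big|\sum_jD_j\Big|^3\le O(1)\cdot\Big(\E\Big[\Big(\sum_j\E[D_j^2\mid\mathcal F_{j-1}]\Big)^{3/2}\Big]+\sum_j\E|D_j|^3\Big).\]

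\begin{proof}[Proof of Theorem~\ref{thm:lower}, item 2]
Fix $\gamma$. All limits are as $w\to\infty$, and at the end we fix a large $w$. Let $g$ be the Tribes function with $B=\lfloor2^w\ln2\rfloor$ disjoint tribes of $w$ bits, equal to $+1$ when no tribe is all $+1$. Put
\[\eps=\frac{4\ln(1/\gamma)}w,\qquad r=1-\eps+\eps^2.\]
Let $\lambda$ have mass $\eps$ at $(1-\eps)/2$, mass $r/2$ at $1$, and the rest at $0$. Its mean is $\frac12$, and $\E|2p_i-1|=r$.

Suppose $G$ is evaluated at independent $[0,1]$-valued variables of mean $\frac12$. Let $P_j$ be their product over tribe $j$. Then $G=2\prod_j(1-P_j)-1$ and $\E G=2(1-2^{-w})^B-1\to0$. Telescoping the product,
\begin{equation}\label{eq:mart}
Z:=G-\E G=\sum_jA_j(P_j-\E P_j),
\end{equation}
where $|A_j|\le2$ and $A_j$ depends only on $P_1,\dots,P_{j-1}$. In particular $\E Z^2\le4\sum_j\E P_j^2$.

\emph{The optimal junta.} For $d\in\{2,3\}$ we have $\E p_i^d=\frac12\big(1-(1-2^{1-d})\eps+O(\eps^2)\big)$, so $B\,\E P_j^d\to\gamma^d\ln2$. Hence
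\[\E Z^2=4\big[(1-2^{1-w}+\E P_1^2)^B-(1-2^{-w})^{2B}\big]\to2^{\gamma^2}-1=\Theta(\gamma^2).\]
The Burkholder--Rosenthal inequality, applied to~\eqref{eq:mart}, gives $\E|Z|^3=O(\gamma^3)$. Since
\[(\E Z^2)^2/\E|Z|^3\le\E|Z|\le(\E Z^2)^{1/2},\]
we conclude that $\Adv_\opt=\Theta(\gamma)$.

\emph{Two-valued messages.} Here $2p_i'-1$ has mean zero and takes values $y$ and $-y'$ with $y,y'\in[0,1]$. Its second moment is $v=yy'$. If $v>0$, then because $y+y'\le1+yy'$,
\[\frac{2v}{1+v}\le\frac{2yy'}{y+y'}=\E|2p_i'-1|\le r.\]
So in all cases $v\le r/(2-r)$, and $\E p_i'^2=(1+v)/4\le1/(2(2-r))$. Uniformly over the messages,
\[\E Z^2\le4\ln2\cdot(2-r)^{-w}\to4\gamma^4\ln2.\]
Thus $\Adv_2=O(\gamma^2)$.

\emph{Canonical messages.} Now $p_i'=1$ with probability $r/2$, and otherwise $p_i'=(1-r)/(2-r)\le\eps$. Write $P_j=I_j+P_j^\circ$, where $I_j=\mathbf 1_{P_j=1}$ and $0\le P_j^\circ\le\eps$. Split~\eqref{eq:mart} accordingly, and bound the first part in $L^1$ and the second in $L^2$:
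\[\E|Z|\le4B(r/2)^w+2\sqrt{B\eps2^{-w}}\to4\gamma^4\ln2.\]
Thus $\Adv_\can=O(\gamma^4)$.

The matching lower bounds on $\Adv_2$ and $\Adv_\can$ follow from Part~II of Theorem~\ref{thm:main} and from~\eqref{eq:old}, respectively.
\end{proof}

\end{document}
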